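# Bayes-Optimal Learning of Random ReLU Neural Networks in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of learning a random shallow ReLU neural network from $n$ noisy samples with Gaussian inputs of any fixed dimension $d\ge2$. The networks are the non-Gaussian processes of Parhi et al. (2025). We treat the infinitely wide $\alpha$-stable networks, $1<\alpha\le2$, and finite-variance networks whose width is at least of order $n^{d/(d+3)}$. We prove that a single polynomial-time algorithm, which is told neither the width nor the law of the weights, is asymptotically Bayes-optimal for all of them, leading constant included. Its normalized test error converges in probability to a positive constant, and the probability that any other estimator beats this constant by a fixed margin tends to zero. We express the constant through the information rate of a stationary denoising problem in the Radon domain. As a consequence, we show that kernel methods are strictly suboptimal at widths proportional to $n^{d/(d+3)}$, and that the whole gap can be closed efficiently.

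## 1. Introduction

A shallow rectified linear unit (ReLU) neural network with random parameters,
$$
s(x)=\sum_k v_k\,\mathrm{ReLU}(\omega_k^{\mathsf T}x-b_k),\qquad x\in\mathbb R^d,
$$
defines a prior distribution on functions. If the output weights have finite variance and the width tends to infinity, this prior becomes Gaussian (Neal, 1996), and optimal prediction amounts to solving a linear system. The individual neurons disappear in that limit. Neal proposed heavy-tailed weights as a way to keep them.

Parhi et al. (2025) gave an exact description of a family of non-Gaussian network priors. They draw the pairs $(\omega_k,b_k)$ from a Poisson process of rate $\lambda$ on $\mathbb S^{d-1}\times\mathbb R$, so that $\lambda$ plays the role of the width. After affine corrections, the network is a linear transform of a white noise in the Radon domain. With $\alpha$-stable weights, it has a non-Gaussian limit as $\lambda\to\infty$.

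This paper concerns inference under these priors. We observe $\mathcal D_n=(x_i,y_i)_{i\le n}$, where
$$
y_i=s(x_i)+e_i,\qquad x_i\sim\gamma:=\mathcal N(0,I_d),\qquad e_i\sim\mathcal N(0,1),
$$
and $s$, the $x_i$, and the $e_i$ are independent. The test error of an estimator $f$ is $\|f-s\|^2$, where $\|\cdot\|$ is the norm of $L^2(\gamma)$. We ask two questions.

1. What is the smallest achievable test error, including its leading constant?
2. Can it be achieved in polynomial time?

The posterior couples a number of neurons that grows like a power of $n$. Direct integration therefore takes superpolynomial time, even for fixed $d$.

### 1.1 Contributions

We answer both questions for every fixed $d\ge2$.

**Exact Learning Curves.** In Sections 4 and 5, we attach to a sequence of network priors an effective dimension $N$ and a constant $\mathcal E$. We prove that the optimal test error is $(\mathcal E+o(1))N/n$, in probability. We also determine the mutual information between the network and the data to first order.

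**A Universal Polynomial-Time Algorithm.** In Section 5, we construct one polynomial-time estimator that attains this error for all the priors considered. Thus, neither unlimited computation nor knowledge of the prior helps to first order. Every other optimal estimator is asymptotically equal to this one.

**Finite and Infinite Width.** In Section 6, we specialize the result. For the infinitely wide $\alpha$-stable network, the optimal error is
$$
(\mathcal E_{\alpha,d}+o(1))\,n^{-1+\alpha d/(2d+3\alpha)},\qquad 0<\mathcal E_{\alpha,d}<\infty.
$$
For finite-variance weights with $\lambda/n^{d/(d+3)}\to\kappa\in(0,\infty]$, the optimal constant equals that of the Gaussian process if and only if $\kappa=\infty$.

The mechanism is locality in the Radon domain. A neuron affects a whole half-space of inputs, so the problem is not local in $x$. However, a unitary version of the Radon transform concentrates the fine-scale effect of a neuron near its own parameter $(\omega,b)$, and the prior is independent across these parameters. The problem then splits, up to boundary terms, into order $N$ denoising problems of bounded dimension.

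### 1.2 Related Work

Der and Lee (2005) studied stable limits of wide networks. Loría and Bhadra (2024) gave a Markov chain sampler for the posterior of such a limit, for which we know of no mixing-time bound. For Lévy processes on the line, Kamilov et al. (2013) computed optimal estimators by message passing, which relies on the one-dimensional Markov structure.

Convergence rates, generally up to logarithmic factors, are known in several related settings. These include minimax estimation over variation spaces (Parhi and Nowak, 2023), posterior contraction under heavy-tailed network priors (Castillo and Egels, 2025), and information-theoretic upper bounds for infinitely wide random networks (Jeon and Van Roy, 2024). Our concern is the leading constant and its efficient attainment.

Exact Bayes errors have mostly been studied as $d\to\infty$. For boundedly many neurons, Aubin et al. (2018) computed the Bayes error and found regimes in which known efficient algorithms miss it. Growing widths are treated, partly rigorously and partly by methods of statistical physics, by Cui et al. (2023), Camilli et al. (2023), Maillard et al. (2024), Barbier et al. (2025), and Nguyen and Barbier (2026). Our fixed-dimensional results are complementary.

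We borrow several ideas. The closest in spirit is the theorem of El Alaoui and Montanari (2021) that local algorithms are nearly optimal for estimation on amenable graphs, given a little side information. Here no graph is given, and locality has to be produced. Our basis is a variant of the orthonormal ridgelets of Donoho (2000). The ridgelet sparsity of hyperplane singularities is due to him and to Candès (2001); see He and Tian (2026) for a recent microlocal treatment of ReLU networks. We also use soft thresholding (Donoho and Johnstone, 1994), the subtraction of a pilot estimator as in asymptotic equivalence theory (Reiß, 2008), and the empirical Bayes principle of learning the denoiser from the data (Robbins, 1956).

## 2. ReLU Processes and Gaussian Channels

Throughout, $d\ge2$ is fixed and $\langle x\rangle=1+|x|$. We write $\rho$ for the density of $\gamma$, set $\chi=\sqrt\rho$, and write $\varphi$ for the standard normal density on $\mathbb R$. The letter $G$ denotes an independent standard Gaussian vector of the appropriate dimension.

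**Definition 1.** A Lévy exponent
$$
\Psi(\xi)=\mathrm ib_0\xi-\tfrac12\sigma_0^2\xi^2+\int\big(e^{\mathrm iv\xi}-1-\mathrm iv\xi\mathbf 1_{|v|\le1}\big)\,d\nu(v)
$$
is *admissible* if its size $[\Psi]:=|b_0|+\sigma_0^2+\int\min\{v^2,|v|\}\,d\nu(v)$ is finite.

An admissible exponent satisfies $|\Psi'(\xi)|\le[\Psi](1+|\xi|)$. The white noise $w$ with exponent $\Psi$ on a measure space is defined by $\mathbb Ee^{\mathrm i\langle w,c\rangle}=\exp\int\Psi(c)$ (Rajput and Rosiński, 1989).

We split $w=w'+w''$. The part $w'$ contains the Gaussian component and the compensated jumps of size at most one. The signed measure $w''$ contains the drift and the remaining jumps. Then
$$
\mathbb E\langle w',c\rangle^2\le[\Psi]\,\|c\|_{L^2}^2,\qquad \mathbb E\int|c|\,d|w''|\le[\Psi]\,\|c\|_{L^1}.\tag{1}
$$

For $z=(\omega,b)\in\mathbb S^{d-1}\times\mathbb R$ with $b>0$, let $k_x(z)=k_x(-z)=\mathrm{ReLU}(\omega^{\mathsf T}x-b)$. We ignore the null set $b=0$. We write $s\sim\mathrm{ReLUP}(\Psi)$ if
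$$
s(x)=\langle w,k_x\rangle,
$$
where $w$ has exponent $\Psi$ on the cylinder. The Poisson networks of Parhi et al. (2025), with rate $\lambda$ and weight law $\mathbb P_V$, correspond to $\Psi=\lambda(\hat{\mathbb P}_V-1)$. Their wide limits, with unit scale, correspond to $\Psi=-|\xi|^\alpha$.

We use three standard properties of mutual information (Polyanskiy and Wu, 2025).

- It is lower semicontinuous under joint convergence in law.
- If the $X_i$ are independent, then $I((X_i)_i;Y)\ge\sum_iI(X_i;Y)$.
- For any family of laws $Q_S$, we have $I(X;Y\mid S)\le\mathbb E\,\mathrm{KL}(\mathbb P_{Y|X,S}\,\|\,Q_S)$.

For a random vector $X$, let $\mathsf I(X)=I(X;X+G)$.

**Proposition 2.** *For finite-dimensional random vectors with finite first moments, the following statements hold.*

1. *$\mathsf I((X_1,X_2))\le\mathsf I(X_1)+\mathsf I(X_2)$.*
2. *The function $r\mapsto\mathsf I(\sqrt rX)$ is concave and nondecreasing. Its derivative at $r>0$ is $\frac12\mathbb E|X-\mathbb E[X\mid\sqrt rX+G]|^2$.*
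3. *If $X_n\to X$ in law and $\sup_n\mathbb E|X_n|<\infty$, then $\mathsf I(X_n)\to\mathsf I(X)$.*
4. *If $X$ is bounded, then $I(X;AX+G)$ is a concave function of the matrix $A^{\mathsf T}A$.*

Item 1 is subadditivity of entropy. Item 2 is due to Guo et al. (2005) for finite second moments. The general case follows by conditioning on an observation at a smaller value of $r$, after which all moments are finite. For Item 3, the densities $p_n$ of $X_n+G$ are bounded by one and converge pointwise. The inequality $-p_n\log p_n\le p_n\sqrt{|y|}+e^{-\sqrt{|y|}}$ controls the tails of their entropies. Item 4 is proved by Reeves et al. (2018).

## 3. The Radon Transform and Ridgelets

Let $\mathcal A$ be the disjoint union of $d$ copies of $[0,1)^{d-1}$. For $a$ in the $i$th copy, insert a $1$ in the $i$th position of $2a-\mathbf 1$ and normalize to obtain a unit vector $u(a)$. Up to null sets, $u(\mathcal A)$ and $-u(\mathcal A)$ partition the sphere. Let $D_a$ be the derivative of $u$, and let $h(a)=\det(D_a^{\mathsf T}D_a)^{1/2}$.

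Denote the Radon transform by $\mathscr R$. By the Fourier slice theorem and Plancherel's formula in polar coordinates,
$$
Uf(a,t)=(2\pi)^{-\frac{d-1}2}h(a)^{1/2}\,|\partial_t|^{\frac{d-1}2}\mathscr Rf(u(a),t)
$$
defines a unitary map from $L^2(\mathbb R^d)$ onto $L^2(\mathcal A\times\mathbb R)$.

Let $\psi$ be a real orthonormal Meyer wavelet whose Fourier transform is smooth and compactly supported away from zero. Put $\eta=|\partial_t|^{(d-1)/2}\psi$, and let $\eta_i$ be its $i$th primitive in the Schwartz space.

Fix an integer $K\ge1$. For $j\in\mathbb Z$, set $\Lambda=\Lambda_j=2^jK$ and cut $\mathcal A$ into cubes $Q$ of side $1/\lceil\Lambda\rceil$, with lowest corners $a_Q$. Let $P_\mu$, $\mu\in\mathbb N_0^{d-1}$, be the orthonormal tensor Legendre polynomials on the unit cube, and let $P_{Q,\mu}$ be their normalized copies on $Q$. For $\iota=(j,Q,k,\mu)$ with $k\in\mathbb Z$, define
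$$
\phi_\iota(x)=(2\pi)^{-\frac{d-1}2}\Lambda^{d/2}\int_Qh(a)^{1/2}P_{Q,\mu}(a)\,\eta(\Lambda u(a)^{\mathsf T}x-k)\,da.\tag{2}
$$
Since $U\phi_\iota=P_{Q,\mu}\otimes\Lambda^{1/2}\psi(\Lambda\cdot-k)$, these functions form an orthonormal basis of $L^2(\mathbb R^d)$. The Cauchy–Schwarz inequality gives $\|\phi_\iota\|_\infty\le C\Lambda^{1/2}$.

Set $t_\iota=k/\max\{\Lambda,1\}$, $z_\iota=(u(a_Q),t_\iota)$, and $\mathrm{dist}(z,z')=\min_\pm|z\pm z'|$. The response of $\phi_\iota$ to the neuron $z=(\omega,b)$ is
$$
c_\iota(z)=\int\chi(x)k_x(z)\phi_\iota(x)\,dx.
$$

**Lemma 3.** *For every $M$, there is a constant $C_M$, independent of $K$, such that*
$$
|c_\iota(z)|\le C_M\langle\mu\rangle^{-M}\langle t_\iota\rangle^{-M}\times
\begin{cases}\Lambda^{-3/2}\langle\Lambda\,\mathrm{dist}(z,z_\iota)\rangle^{-M},&\Lambda\ge1,\\ \Lambda^{d/2}\langle b\rangle^{-M},&\Lambda<1.\end{cases}\tag{3}
$$
*Suppose that $\Lambda\to\infty$ through integers, $\mu$ is fixed, and $(a_Q,t_\iota)\to(a,t)$, with $a$ interior to its copy of the unit cube. Then, for $(\upsilon,\tau)\in\mathbb R^{d-1}\times\mathbb R$,*
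$$
\Lambda^{3/2}c_\iota\big(u(a_Q+\upsilon/\Lambda),\,t_\iota+\tau/\Lambda\big)\to\varphi(t)^{1/2}g^a_\mu(\upsilon,\tau),\tag{4}
$$
*where*
$$
g_\mu^a(\upsilon,\tau)=\Big(\frac2\pi\Big)^{\frac{d-1}4}h(a)^{1/2}\int_{[0,1]^{d-1}}P_\mu(\upsilon')\,\mathbb E\,\eta_2\big(\tau+\sqrt2\,|D_a(\upsilon'-\upsilon)|\,G\big)\,d\upsilon'.
$$
*Moreover, $|g_\mu^a(\zeta)|\le C_M\langle\mu\rangle^{-M}\langle\zeta\rangle^{-M}$ uniformly in $a$, and $g_0^a\ne0$ almost everywhere.*

The proof is in Appendix A.

## 4. The Tangent Problem

Suppose that the data resolve cells of side $N^{-1/d}$ on the cylinder. By Lemma 3, a neuron of weight $v$ has an amplitude of order $v\sqrt n\,N^{-3/(2d)}$ at this scale, in units of the noise. This motivates the following definition.

**Definition 4.** A sequence $(\Psi_n,N_n)$ is *regular*, with admissible *tangent exponent* $\Psi_*$, if the following conditions hold with $N=N_n$.

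1. For some $c>0$ and all large $n$, we have $n^c\le N\le n$.
2. The sizes $[\Psi_n]$ are bounded.
3. The exponents $\tilde\Psi_n(\xi)=N^{-1}\Psi_n(\sqrt n\,N^{-3/(2d)}\xi)$ have bounded sizes and converge pointwise to $\Psi_*$.

The second condition keeps the network of order one. The third says that the contribution of one cell has a limit law. Examples appear in Section 6.

For $a\in\mathcal A$, let $w_a$ be the white noise on $\mathbb R^d$ with exponent $2h(a)\Psi_*$. Define
$$
\Theta_{j,\ell,\mu}=2^{-3j/2}\langle w_a,\,g_\mu^a(2^j\cdot-\ell)\rangle,\qquad j\in\mathbb Z,\quad\ell\in\mathbb Z^d.
$$
For an integer $J\ge1$, let $\Theta^{J,a}$ be the finite vector of these variables indexed by
$$
\Xi_J=\{(j,\ell,\mu):\ |j|\le J,\ \ell\in\{0,\dots,2^{J+j}-1\}^d,\ |\mu|\le J\}.
$$
Its information per unit volume is
$$
F_J(r)=2^{-Jd}\int_{\mathcal A}\mathsf I(\sqrt r\,\Theta^{J,a})\,da.
$$
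For $p=(a,t)$ in $\mathcal P_J:=\mathcal A\times[-J,J)$, we write $X_p=\varphi(t)^{1/2}\Theta^{J,a}$.

**Proposition 5.** *The limit $F=\lim_JF_J$ exists on $[0,1]$. It is concave and nondecreasing, with $F(0+)=0$. The function*
$$
\Phi(\sigma)=\int_{\mathbb R}F(\sigma\varphi(t))\,dt
$$
*is finite and differentiable on $(0,2)$, and*
$$
\begin{aligned}
\mathcal E(\Psi_*):=2\Phi'(1)&=2\int_{\mathbb R}\varphi(t)F'(\varphi(t))\,dt\\
&=\lim_{J\to\infty}2^{-Jd}\int_{\mathcal P_J}\mathbb E\big|X_p-\mathbb E[X_p\mid X_p+G]\big|^2\,dp.
\end{aligned}\tag{5}
$$

The proof is in Appendix B. We do not rule out corners of $F$, which would be first-order phase transitions. The biases of the neurons, however, produce a continuum of local signal-to-noise ratios, and averaging over them removes any corners. For this reason, our main theorem has no exceptional parameter values.

## 5. Bayes-Optimal Learning of Random ReLU Neural Networks

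We estimate the coefficients $\theta_\iota=\sqrt n\int\chi s\,\phi_\iota$. The squared $\ell^2$ error in these coefficients is $n$ times the test error.

Let $K$ be a multiple of $2^J$. We call $\iota$ a *core* index if $|j|\le J$, $|\mu|\le J$, and $t_\iota\in[-J,J)$. Cut $\mathcal P_J$ into *blocks* $B$, which are cubes of side $2^J/K$ with lowest corners $p_B$. A core index belongs to the block that contains $(a_Q,t_\iota)$. The indices of each block are identified with $\Xi_J$ by $(a_Q,t_\iota)=p_B+\ell/\Lambda_j$.

An index outside the core is *retained* if $n^{-3}\le\Lambda_j\le K^{1+3d/8}$, $|\mu|\le n$, and $|t_\iota|\le n$. Otherwise, it is *discarded*. We also define the weights
$$
m_\iota=\big(\langle\mu\rangle\langle t_\iota\rangle\big)^{-d(d+3)}\times
\begin{cases}2^{-j(d+3/2)},&j\ge0,\\2^{-j(d+3)},&j<0,\ \Lambda_j\ge1,\\K^{d+3}\Lambda_j,&\Lambda_j<1.\end{cases}
$$

A *rule* is a pair $(J,T)$. Here $T:\overline{\mathcal P}_J\times\mathbb R^{\Xi_J}\to\mathbb R^{\Xi_J}$ is continuous, compactly supported, and piecewise multilinear on a dyadic grid, with rational nodal values. A rule is thus a finite table.

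Split the data into a pilot sample and a validation sample, each of size $n_0=\lceil n/\log n\rceil$, and a main sample of size $n_1=n-2n_0$. A rule and a value of $K$ determine a *candidate* as follows.

1. Let $s_0$ be the average of the pilot labels on each grid cube of side $K^{-1/2}$, and zero on empty cubes. With $\mathbb B=\{x:n\rho(x)\ge K^{15d/16}\}$, compute
$$
Y_\iota=\sqrt n\Big[\int_{\mathbb B}\chi s_0\phi_\iota+\frac1{n_1}\sum_{i\in\text{main}}(y_i-s_0(x_i))\frac{\mathbf 1_{\mathbb B}\phi_\iota}{\chi}(x_i)\Big]
$$
for all core and retained indices.
2. On each block, set $\hat\theta_B=Y_B+T(p_B,Y_B)$.
3. For retained indices, obtain $\hat\theta_\iota$ by soft thresholding $Y_\iota$ at $\tau_\iota=\max\{1,m_\iota^{-1/(2d+3)}\}$. For discarded indices, set $\hat\theta_\iota=0$.
4. Form $n^{-1/2}\mathbf 1_{\mathbb B}\sum_\iota\hat\theta_\iota\phi_\iota/\chi$, and clip its values to $[-\log^6n,\log^6n]$.

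We form the candidates for all $K\le n$ and all rules whose tables occupy at most $\log_2n$ bits, and we add the zero function. The estimator $\hat s_n$ is the candidate with the smallest squared error on the validation sample. It depends only on $d$ and the data.

**Theorem 6.** *The estimator $\hat s_n$ can be computed and evaluated with $n^{O_d(1)}$ operations on real numbers. Let $(\Psi_n,N_n)$ be any regular sequence with tangent exponent $\Psi_*$, and let $s\sim\mathrm{ReLUP}(\Psi_n)$. Put $\mathcal E=\mathcal E(\Psi_*)$ and $L(f)=\frac nN\|f-s\|^2$. Then the following statements hold.*

1. *$L(\hat s_n)\to\mathcal E$ in probability.*
2. *Let $\tilde s_n$ be any estimator, possibly randomized and depending on $\Psi_n$, with no limit on its running time. For every $\delta>0$,*
$$
\mathbb P\big(L(\tilde s_n)\le\mathcal E-\delta\big)\to0.
$$
*More precisely, with $\varrho_n=\sqrt{n/N}\,\|\tilde s_n-\hat s_n\|$,*
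$$
L(\tilde s_n)=\mathcal E+\varrho_n^2+o_{\mathbb P}(1+\varrho_n).\tag{6}
$$
3. *$I(s;\mathcal D_n)/N\to\Phi(1)$.*
4. *$\mathcal E>0$ unless $\Psi_*$ is a pure drift.*

Given the data, $s$ is a draw from the posterior. Item 1 therefore says that the posterior concentrates on a thin shell of radius $\sqrt{\mathcal EN/n}$ around $\hat s_n$. Item 2 says that this is asymptotically the best center, and the only one.

The proof, given in Appendix C, bounds the mutual information from both sides. Orthogonality of the basis makes information subadditive over blocks, while independence of the neurons makes it superadditive. The two bounds differ by a boundary term. The lower bound on the error follows because a better estimator would make an auxiliary observation of $s$ less informative than these bounds permit.

## 6. Results at Finite and Infinite Width

We begin with the infinitely wide networks.

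**Corollary 7.** *Let $1<\alpha\le2$, $s\sim\mathrm{ReLUP}(-|\xi|^\alpha)$, and $N=n^{\alpha d/(2d+3\alpha)}$. Then Theorem 6 holds with a constant $\mathcal E_{\alpha,d}\in(0,\infty)$, and*
$$
I(s;\mathcal D_n)\sim\frac{2d+3\alpha}{2\alpha d}\,\mathcal E_{\alpha,d}\,N.
$$

At $\alpha=2$, the error decays like $n^{-3/(d+3)}$. As $\alpha\downarrow1$, the exponent tends to the variation-space exponent $(d+3)/(2d+3)$ of Parhi and Nowak (2023).

We next consider finite widths. An estimator is *linear* if it is linear in the labels for fixed inputs. This includes kernel ridge regression with any kernel and regularization parameter chosen independently of the labels. Let $\mathcal E_{\mathrm G}=\mathcal E(-\xi^2/2)$.

**Corollary 8.** *Let $V$ have mean zero and variance one, and let $s$ be the Poisson network with rate $\lambda=\lambda_n$ and weights distributed as $V/\sqrt\lambda$. Put $N=n^{d/(d+3)}$ and suppose that $\lambda/N\to\kappa\in(0,\infty]$.*

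1. *Theorem 6 holds with a constant $\mathcal E>0$ that depends only on $d$, $\kappa$, and $\mathbb P_V$.*
2. *If $\kappa=\infty$, then $\mathcal E=\mathcal E_{\mathrm G}$. If $\kappa<\infty$, then $\mathcal E<\mathcal E_{\mathrm G}$.*
3. *If $\mathbb Ee^{c|V|}<\infty$ for some $c>0$, then*
$$
\lim_n\mathbb EL(\hat s_n)=\lim_n\mathbb EL\big(\mathbb E[s\mid\mathcal D_n]\big)=\mathcal E,\qquad\lim_n\inf_{f\text{ linear}}\mathbb EL(f)=\mathcal E_{\mathrm G}.
$$

The proofs are in Appendix D. There we also check that Theorem 6 covers finite-width networks with stable weights, as well as arbitrary integrable weights under the scaling $V/\lambda$.

## 7. Conclusion

We have determined the optimal error for learning wide random ReLU networks in fixed dimension, and shown that one polynomial-time estimator attains it without knowing the prior.

The result is asymptotic, and the algorithm is not intended for practical use. The degree of its running time grows with $d$, and the search over rules may converge very slowly. The constant $\mathcal E$ is a limit of finite-dimensional quantities and is not given in closed form. We have not treated $\kappa=0$ in Corollary 8, non-Gaussian inputs, or deep networks. It would be of particular interest to know whether gradient-based training can reach $\mathcal E$.

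## Appendix A. Proof of Lemma 3

By evenness, assume that $b>0$. For a Schwartz function $f$, consider
$$
W(u)=\int f(x)\,(\omega^{\mathsf T}x-b)_+\,\eta\big(\Lambda(u^{\mathsf T}x-t)\big)\,dx.
$$
An integral is *of the same form* if $f$ is replaced by a member of a fixed bounded set of Schwartz functions, and $\eta$ by one of its derivatives or primitives. With $f=\chi$ and $t=k/\Lambda$,
$$
c_\iota(z)=(2\pi)^{-\frac{d-1}2}\Lambda^{d/2}\int_Qh^{1/2}P_{Q,\mu}\,W(u(a))\,da.\tag{7}
$$

Suppose that $\Lambda\ge1$, and let $\vartheta$ be the angle between the unit vectors $u$ and $\omega$. We claim that, for every $M$ and every integral of this form,
$$
|W(u)|\le C\Lambda^{-2}\Pi^{-M},\qquad\Pi=\langle b\rangle\,\langle\Lambda\sin\vartheta\rangle\,\langle\Lambda(b\cos\vartheta-t)\rangle.\tag{8}
$$

The ReLU factor is constant along $u-(\cos\vartheta)\omega$. Each integration by parts in this direction gains a factor $(\Lambda\sin\vartheta)^{-1}$ and preserves the form of the integral. It therefore suffices to prove (8) with $\langle\Lambda\sin\vartheta\rangle^{-M}$ replaced by $\langle\Lambda\sin\vartheta\rangle^{M+2}$.

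On the support of the integrand, $|x|\ge b$ and $\langle t\rangle\le\langle x\rangle\langle\Lambda(u^{\mathsf T}x-t)\rangle$. Hence $|W|\le C_m\langle b\rangle^{-m}\langle t\rangle^{-m}$ for every $m$. Since $\langle\Lambda(b\cos\vartheta-t)\rangle\le\Lambda\langle b\rangle\langle t\rangle$, this gives the weakened claim when $|\cos\vartheta|<1/2$.

When $|\cos\vartheta|\ge1/2$, we integrate by parts $m$ times along $\omega$ and obtain
$$
\begin{aligned}
W(u)={}&\sum_{i=2}^m\frac{(-1)^i(i-1)}{(\Lambda\cos\vartheta)^i}\int_{\omega^\perp}\partial_\omega^{i-2}f(b\omega+y)\,\eta_i\big(\Lambda(b\cos\vartheta+u^{\mathsf T}y-t)\big)\,dy\\
&+O\big((\Lambda\langle b\rangle\langle t\rangle)^{-m}\big).
\end{aligned}\tag{9}
$$
Because $|u^{\mathsf T}y|\le|y|\sin\vartheta$, each integral in (9) is at most
$$
C\langle b\rangle^{-M}\langle\Lambda\sin\vartheta\rangle^{M}\langle\Lambda(b\cos\vartheta-t)\rangle^{-M}.
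$$
Taking $m=2M+2$ completes the proof of (8).

Next, $\langle t\rangle\le\Pi$. Also $\langle\Lambda\,\mathrm{dist}(z,(u,t))\rangle\le C\Pi$, since this distance is at most $2\langle b\rangle\sin\vartheta+|b\cos\vartheta-t|$. The derivatives $\Lambda^{-1}\partial_{u_i}W$ are of the same form as $W$. Thus, after $Q$ is rescaled to the unit cube, every derivative of $h^{1/2}\,W\circ u$ is bounded by
$$
C\Lambda^{-2}\langle t_\iota\rangle^{-M}\langle\Lambda\,\mathrm{dist}(z,z_\iota)\rangle^{-M}.
$$
Repeated application of the self-adjoint Legendre operator, whose eigenvalues are $\sum_i\mu_i(\mu_i+1)$, gives the factor $\langle\mu\rangle^{-M}$ in (7). Since $\Lambda^{d/2}|Q|^{1/2}\Lambda^{-2}\le\Lambda^{-3/2}$, the first case of (3) follows.

For $\Lambda<1$, use $|\eta^{(i)}(\Lambda u^{\mathsf T}x-k)|\le C\langle k\rangle^{-M}\langle x\rangle^M$. All derivatives of $W$ are then $O(\langle k\rangle^{-M}\langle b\rangle^{-M})$, and the second case follows in the same way.

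In the setting of (4), $\sin\vartheta=O(1/\Lambda)$, and only the term $i=2$ of (9) survives. That term is invariant under $z\mapsto-z$, so the sign of $b$ is immaterial. On $\omega^\perp$, the function $\chi(b\omega+\cdot)$ equals $\varphi(b)^{1/2}(8\pi)^{(d-1)/4}$ times the $\mathcal N(0,2I)$ density. For $u=u(a_Q+\upsilon'/\Lambda)$, we have
$$
\Lambda\sin\vartheta\to|D_a(\upsilon'-\upsilon)|,\qquad\Lambda(b\cos\vartheta-t_\iota)\to\tau.
$$
Substitution in (7) gives (4).

The decay of $g_\mu^a$ follows by passing to the limit in (3) with $t=1$. Finally, the Fourier transform of $g_0^a(\upsilon,\cdot)$ is $\hat\eta_2$ times a positive function. Hence $g_0^a(\upsilon,\cdot)$ is a nonzero entire function for every $\upsilon$. ∎

## Appendix B. Proof of Proposition 5

Let $\beta=\frac{2d+2}{2d+3}$ and $H(m)=\min\{m^\beta,m^{1/(d+3)}\}$. The function $H$ is increasing, and $H(Am)\le AH(m)$ for $A\ge1$.

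**Lemma 9.** *If $\theta=\theta'+\theta''$ is real and $\mathbb E\theta'^2+\mathbb E|\theta''|\le m$, then $\mathsf I(\theta)\le CH(m)$.*

*Proof.* We use $\mathsf I(\theta)\le\mathbb E\,\mathrm{KL}(\mathcal N(\theta,1)\,\|\,q)$. For $m\ge1/2$, the Laplace density of scale $m$ gives the bound $\log(2m)+5$. For $m<1/2$, take $q=(1-m)\varphi+\frac m2e^{-|\cdot|}$. The divergence is at most
$$
\min\{2m+\theta^2/2,\ \log(2/m)+|\theta|+1\}\le2m+C\log(2/m)\min\{\theta^2,|\theta|\}.
$$
Since $\min\{\theta^2,|\theta|\}\le4\theta'^2+2|\theta''|$, its mean is at most $Cm\log(2/m)\le Cm^\beta$. ∎

*Proof of Proposition 5.* Let $r\le1$. By (1) and the decay of $g^a_\mu$, Lemma 9 applies to $\sqrt r\,\Theta_{j,\ell,\mu}$ with
$$
m=C\sqrt r\,\max\{2^{-j(d+3/2)},2^{-j(d+3)}\}\,\langle\mu\rangle^{-d(d+3)}.
$$
We use the power $\beta$ for $j\ge0$ and the power $1/(d+3)$ for $j<0$. As $d\ge2$, this gives
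$$
\mathsf I(\sqrt r\,\Theta_{j,\ell,\mu})\le Cr^{1/(2d+6)}\,2^{-jd-|j|}\langle\mu\rangle^{-d}.\tag{10}
$$
There are $2^{(J+j)d}$ values of $\ell$ at scale $j$. By subadditivity, $F_J(r)\le Cr^{1/(2d+6)}$.

For $J'>J$, the set $\Xi_{J'}$ consists of $2^{(J'-J)d}$ translates of $\Xi_J$, together with indices for which $|j|>J$ or $|\mu|>J$. Stationarity, subadditivity, and (10) give $F_{J'}\le F_J+C/J$. Thus $\limsup F_J\le\liminf F_J$. The limit inherits concavity, monotonicity, and the bound $Cr^{1/(2d+6)}$.

By dominated convergence,
$$
\Phi_J(\sigma):=\int_{-J}^JF_J(\sigma\varphi(t))\,dt=2^{-Jd}\int_{\mathcal P_J}\mathsf I(\sqrt\sigma X_p)\,dp\ \to\ \Phi(\sigma).
$$
The function $F$ is differentiable outside a countable set, and $\varphi$ takes each value at most twice. So, for each $\sigma$, the integrand of $\Phi$ is differentiable at $\sigma$ for almost every $t$. Concavity gives $rF'_\pm(r)\le F(r)$, which dominates the difference quotients. This proves that $\Phi$ is differentiable and gives the first formula in (5).

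The concave functions $\Phi_J$ converge to a differentiable function, so $\Phi_J'(1)\to\Phi'(1)$. By Proposition 2(2), this is the second formula. ∎

We also need to know that the noise outside a block carries little information. Write $X_p=X_p^{\rm in}+X_p^{\rm out}$, where the first term is the contribution of $w_a$ on $[0,2^J)^d$. Set
$$
\Phi^{\rm in}_J(\sigma)=2^{-Jd}\int_{\mathcal P_J}I(X_p^{\rm in};\sqrt\sigma X_p+G)\,dp.
$$

**Lemma 10.** *For $\sigma\in(0,2)$, we have $\Phi^{\rm in}_J(\sigma)\to\Phi(\sigma)$.*

*Proof.* The two parts of $X_p$ are independent, so the chain rule gives
$$
\Phi_J(\sigma)-\Phi_J^{\rm in}(\sigma)=2^{-Jd}\int_{\mathcal P_J}\mathsf I(\sqrt\sigma X_p^{\rm out})\,dp.
$$
Bound the integrand by the sum over its coordinates. Each term obeys (10) with $r=\sigma\varphi(t)$. For fixed $(j,\mu)$, the term also tends to zero as the distance from $\ell$ to the boundary of $[0,2^{J+j}]^d$ grows, by Lemma 9 and the decay of $g_\mu^a$. Its average over $\ell$ therefore tends to zero as $J\to\infty$. Dominated convergence in $(j,\mu,p)$ finishes the proof. ∎

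## Appendix C. Proof of Theorem 6

Fix $J$, and take $K=2^J\lceil2^{-J}N^{1/d}\rceil$, so that $K^d/N\to1$. Limits refer to $n\to\infty$ with $J$ fixed, and $n$ is assumed large. Constants $C$ do not depend on $n$ or $J$.

### C.1 Size of the Network and Its Coefficients

**Lemma 11.** *The process $s$ has a continuous version such that, for $|x-x'|\le1$,*
$$
|s(x)-s(x')|\le R\langle x\rangle^2|x-x'|^{1/2},\qquad|s(x)|\le R\langle x\rangle^3.
$$
*Here $R=R'+R''$, with $(\mathbb ER'^q)^{1/q}\le Cq$ for all $q\ge1$ and $\mathbb ER''\le C$.*

*Proof.* We have $|k_x-k_{x'}|\le|x-x'|\mathbf 1_{|b|\le\langle x\rangle}$. For the contribution of $w''$, take $R''=C\int\langle b\rangle^{-2}\,d|w''|$ and use (1).

The noise $w'$ satisfies
$$
\log\mathbb Ee^{\langle w',c\rangle}\le C\|c\|_{L^2}^2\quad\text{whenever }\|c\|_\infty\le1/C.\tag{11}
$$
Its contribution to the increment therefore has $L^q$ norm at most $Cq\langle x\rangle|x-x'|$. Kolmogorov's chaining argument, whose constants are uniform for $q\ge4d$, bounds the Hölder-$\frac12$ seminorm on the ball of radius $1+\sqrt d$ about $\ell\in\mathbb Z^d$ by $Cq\langle\ell\rangle$ in $L^q$. Divide by $\langle\ell\rangle^2$ and sum the $q$th powers over $\ell$ to obtain $R'$. The growth bound follows from $s(0)=0$, after enlarging $R$ by a constant factor. ∎

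The noise $\tilde w=\sqrt nN^{-3/(2d)}w$ has exponent $\tilde\Psi_n$ with respect to the measure $N\,dz$. By Fubini's theorem, $\theta_\iota=\langle\tilde w,\tilde c_\iota\rangle$, where $\tilde c_\iota=N^{3/(2d)}c_\iota$. Splitting $\tilde w$ as in (1) and integrating (3), we obtain $\theta_\iota=\theta'_\iota+\theta''_\iota$ with
$$
\mathbb E\theta_\iota'^2+\mathbb E|\theta_\iota''|\le Cm_\iota.\tag{12}
$$

At scale $j$, we have $\sum_{Q,k}\langle t_\iota\rangle^{-d}\le C\lceil\Lambda_j\rceil^d$. As in (10), $H(m_\iota)\le2^{-jd-|j|}(\langle\mu\rangle\langle t_\iota\rangle)^{-d}$ when $\Lambda_j\ge1$. The scales with $\Lambda_j<1$ contribute $O(K)$ in total to $\sum H(m_\iota)$. Hence
$$
\sum_{\iota\notin\text{core}}H(m_\iota)\le CN/J+CK=CN/J+o(N).\tag{13}
$$

The scales with $2^j>K^{3d/8}$ contribute at most $CK^d\sum_j2^{-3j/2}\le CN^{7/16}$ to $\sum m_\iota$. The other discarded indices contribute $O(K^{d+3}n^{-3})=O(1)$. By (12) and $\|\cdot\|_{\ell^2}\le\|\cdot\|_{\ell^1}$,
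$$
\sum_{\text{discarded}}\theta_\iota^2=O_{\mathbb P}(N^{7/16})+O_{\mathbb P}(N^{7/8})=o_{\mathbb P}(N).\tag{14}
$$

### C.2 The Empirical Coefficients

The radius of $\mathbb B$ tends to infinity and is at most $\sqrt{2\log n}$. Each pilot cube that meets $\mathbb B$ receives on average at least $cN^{7/16}/\log n$ samples. By Chernoff's bound and Gaussian tail bounds, with probability $1-O(n^{-4})$, all these cubes receive at least $N^{1/4}$ samples and have noise averages of size at most $N^{-1/16}$. By Lemma 11, the event
$$
\Omega_n=\Big\{R\le\log^2n,\ \sup_{\mathbb B}|s-s_0|\le1/\log n\Big\}
$$
satisfies $\mathbb P(\Omega_n^c)\le\mathbb P(R>\log^2n)+O(n^{-4})\to0$.

Let $\mathcal F$ be generated by $w$ and the pilot sample. We can write
$$
Y_\iota=\theta_\iota-\Delta_\iota+Z_\iota,\qquad\Delta_\iota=\sqrt n\int_{\mathbb B^c}\chi s\,\phi_\iota.
$$
Given $\mathcal F$, the variable $Z_\iota$ is $\sqrt n/n_1$ times the centered sum of the i.i.d. variables
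$$
(e_i+s(x_i)-s_0(x_i))\,(\mathbf 1_{\mathbb B}\phi_\iota/\chi)(x_i).
$$
On $\Omega_n$, Parseval's identity gives
$$
\sum_\iota\Delta_\iota^2=n\|s\mathbf 1_{\mathbb B^c}\|^2\le N^{15/16}(\log n)^C=o(N).\tag{15}
$$

Core and retained indices have $\Lambda_j\le CN^{7/8}$, so $\sup_{\mathbb B}|\phi_\iota/\chi|^2\le CnN^{-1/16}$. On $\Omega_n$, the summands therefore have second moments at most $2$ and $q$th moments at most $C_q(nN^{-1/16})^{(q-2)/2}$. Rosenthal's inequality yields
$$
\mathbb E[\,|Z_\iota|^q\mid\mathcal F\,]\le C_q\quad\text{on }\Omega_n,\qquad q\ge2.\tag{16}
$$
The same bounds give Lyapunov's condition. The conditional covariance of $Z_\iota$ and $Z_{\iota'}$ is $\int_{\mathbb B}\phi_\iota\phi_{\iota'}+o(1)$, uniformly on $\Omega_n$.

For core indices, $\int_{\mathbb B^c}\phi_\iota^2\to0$ uniformly. To see this, replace $P_\mu$ in (2) by a smooth function, compactly supported in the open cube, that is within $\varepsilon$ of it in $L^2$. By unitarity, the resulting function $\phi$ is within $\varepsilon$ of $\phi_\iota$.

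At the frequency $ru(a)$, the transform $\hat\phi$ is a constant multiple of $|r|^{-(d-1)/2}h(a)^{-1/2}\hat\psi(r/\Lambda)e^{-\mathrm irt_\iota}$ times a smooth profile in $\Lambda(a-a_Q)$. On its support, $|r|\asymp\Lambda$. Both $\partial_r\hat\phi$ and $|r|^{-1}\nabla_a\hat\phi$ thus have $L^2$ norms bounded in terms of $J$ and $\varepsilon$. Hence $\int|x|^2\phi^2$ is bounded, which proves the assertion.

Consequently, on $\Omega_n$, any fixed number of distinct core variables $Z_\iota$ converge, conditionally on $\mathcal F$, to independent standard Gaussians.

### C.3 Convergence to the Tangent Problem

Let $B(p)$ be the block containing $p$. Let $\theta_B^{\rm in}$ be the contribution to $\theta_B$ of the noise on
$$
\tilde B=\{\pm(u(a),t):(a,t)\in B\}.
$$
The sets $\tilde B$ are disjoint up to null sets, so the vectors $\theta_B^{\rm in}$ are independent.

We claim that, for an interior point $p$,
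$$
(\theta^{\rm in}_{B(p)},\,\theta_{B(p)},\,Z_{B(p)})\to(X_p^{\rm in},\,X_p,\,G)\quad\text{in law},\tag{17}
$$
and that, for two distinct interior points, the convergence is joint with independent limits.

By Section C.2, it suffices to treat the $\mathcal F$-measurable components. Their joint characteristic function is $\exp(N\int\tilde\Psi_n(c(z))\,dz)$, where $c$ is a fixed linear combination of the functions $\tilde c_\iota$ and $\tilde c_\iota\mathbf 1_{\tilde B}$ of the two blocks. By (3), $c$ is bounded, and the region farther than $A/K$ from both blocks contributes $O(1/A)$ to the exponent.

Near the first block, with corner $p_B=(a_B,t_B)$, substitute $z=\pm(u(a_B+\upsilon/K),t_B+\tau/K)$ and put $\zeta=(\upsilon,\tau)$. The measure $N\,dz$ tends to $2h(a)\,d\zeta$, and $\tilde B$ becomes $[0,2^J)^d$. By (4),
$$
\tilde c_\iota\to\varphi(t)^{1/2}2^{-3j/2}g_\mu^a(2^j\zeta-\ell),
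$$
while the functions of the other block tend to zero. The exponents $\tilde\Psi_n$ converge locally uniformly, since their derivatives are locally bounded. Bounded convergence, followed by $A\to\infty$, proves the claim.

By (15), $\int_{\mathcal P_J}\mathbb E\min\{1,|\Delta_{B(p)}|^2\}\,dp\to0$. It suffices to prove each limit statement below along a further subsequence of any given subsequence. We may therefore assume that $\Delta_{B(p)}\to0$ in probability for almost every $p$. Then $Y_{B(p)}\to X_p+G$ jointly with (17).

### C.4 The Upper Bound

The best estimator of $X_p$ from $Y=X_p+G$ is $Y-\mathbb E[G\mid Y]$. The correction $-\mathbb E[G\mid Y]$ is a square-integrable function of $(p,Y)$, and the maps $T$ of rules are dense in this $L^2$ space. Choose $T$ such that
$$
\mathcal E_T:=2^{-Jd}\int_{\mathcal P_J}\mathbb E|G+T(p,X_p+G)|^2\,dp\le2\Phi_J'(1)+1/J.
$$
For large $n$, the candidate $f_n$ built from $(J,T)$ and $K$ is among those considered. We bound its error in three parts.

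*Core indices.* We have $\hat\theta_B-\theta_B=Z_B+T(p_B,Y_B)-\Delta_B$. Since each block has volume $2^{Jd}K^{-d}$,
$$
\frac{\mathbf 1_{\Omega_n}}N\sum_B|Z_B+T(p_B,Y_B)|^2=\frac{K^d}{N2^{Jd}}\int_{\mathcal P_J}\mathbf 1_{\Omega_n}|Z_{B(p)}+T(p_{B(p)},Y_{B(p)})|^2\,dp.
$$
By (16), (17), and dominated convergence, the mean of this variable tends to $\mathcal E_T$. By the two-point version of (17), its second moment tends to $\mathcal E_T^2$. It therefore converges to $\mathcal E_T$ in $L^2$.

*Retained indices.* Soft thresholding $S_\tau$ is $1$-Lipschitz and satisfies
$$
|S_\tau(\theta+Z)-\theta|\le\min\{|\theta|,2\tau\}+(|Z|-\tau)_+.
$$
If $m_\iota\le1$, then (12) and (16), with $q=2d+4$, bound the mean square of the right side on $\Omega_n$ by
$$
C\tau_\iota m_\iota+C\tau_\iota^{-(2d+2)}\le CH(m_\iota).
$$
If $m_\iota>1$, then $\tau_\iota=1$ and the mean square is at most $C\le CH(m_\iota)$. By (13), the total is at most $CN/J+o(N)$ in expectation.

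*Remaining terms.* The discarded indices are controlled by (14). By (15), the terms $\Delta_\iota$ and the restriction to $\mathbb B$ increase $\sqrt{L(f_n)}$ by at most $o(1)$ on $\Omega_n$. Let $\bar s$ be $s$ clipped at $\pm\log^6n$. If $R\le\log^2n$, then $\bar s=s$ on $\{|x|\le\log n\}$ and $\|\bar s-s\|\le n^{-1}$. Since clipping is a contraction, it also costs only $o(1)$.

Recall that $2\Phi_J'(1)\to\mathcal E$. Markov's inequality now shows that, for every $\delta>0$, a sufficiently large $J$ gives
$$
\limsup_n\mathbb P(L(f_n)>\mathcal E+\delta)\le\delta.\tag{18}
$$

It remains to analyze the selection. Suppose that $R\le\log^2n$. With probability $1-O(n^{-4})$, the validation labels coincide with $\bar s(x_i)+e_i$. Condition on $s$ and the other two samples. For a candidate $f$, the excess validation losses are then
$$
(f-\bar s)^2(x_i)-2e_i(f-\bar s)(x_i).
$$
These variables have mean $\|f-\bar s\|^2$. They satisfy Bernstein's moment condition with variance $C(\log n)^{12}\|f-\bar s\|^2$ and scale $C(\log n)^{12}$.

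There are $O(n^2)$ candidates. With probability $1-O(n^{-4})$, every empirical mean is therefore within $\|f-\bar s\|^2/\log n+(\log n)^C/n$ of its expectation. Since $N\ge n^c$, on this event
$$
L(\hat s_n)\le(1+o(1))L(f_n)+o(1).\tag{19}
$$
Combining (18) and (19), with $\delta$ arbitrarily small, gives
$$
L(\hat s_n)\le\mathcal E+o_{\mathbb P}(1).\tag{20}
$$

### C.5 The Mutual Information

We first compare random sampling with the observation of all coefficients in white noise. Let $\mathcal S$ be a finite set of indices. Let $X$ have the law of $\theta_{\mathcal S}$ conditioned on an event $E$ of the form $\{|\theta_{\mathcal S}|\le M\}$.

Noisy samples of $n^{-1/2}\sum_{\mathcal S}X_\iota\phi_\iota/\chi$ have the form $AX+G$, where $A$ depends on the inputs and $\mathbb EA^{\mathsf T}A$ is the identity. By Proposition 2(4) and Jensen's inequality, they carry information at most $\mathsf I(X)$. By concavity of information in the input law, $\mathsf I(X)\le\mathsf I(\theta_{\mathcal S})/\mathbb P(E)$.

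Let $\mathcal S$ exhaust the indices, with $\mathbb P(E)\to1$. The function and its samples converge in law to $(s,\mathcal D_n)$. Lower semicontinuity and subadditivity give
$$
I(s;\mathcal D_n)\le\sum_B\mathsf I(\theta_B)+\sum_{\iota\notin\text{core}}\mathsf I(\theta_\iota).
$$
By (12), (17), and Proposition 2(3), the first sum is $N\Phi_J(1)+o(N)$. By Lemma 9 and (13), the second is at most $CN/J+o(N)$. Letting $J\to\infty$, we obtain
$$
\limsup_nI(s;\mathcal D_n)/N\le\Phi(1).\tag{21}
$$

For the reverse bound, fix $\varepsilon\in[0,1)$ and introduce the auxiliary observation $Y'=\sqrt\varepsilon\,\theta_{\text{core}}+G'$, with fresh Gaussian noise. The vectors $\theta_B^{\rm in}$ are independent, and the observations depend on $w$ only through $s$. Hence
$$
I(s;\mathcal D_n,Y')\ge\sum_BI\Big(\theta_B^{\rm in};\ \frac{Y_B+\sqrt\varepsilon\,Y_B'}{\sqrt{1+\varepsilon}}\Big).
$$
For $B=B(p)$, the pair on the right converges in law to $(X_p^{\rm in},\sqrt{1+\varepsilon}\,X_p+G)$. Lower semicontinuity and Fatou's lemma give
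$$
\liminf_nI(s;\mathcal D_n,Y')/N\ge\Phi_J^{\rm in}(1+\varepsilon).\tag{22}
$$
With $\varepsilon=0$, Lemma 10 and (21) prove Item 3.

These bounds also give $\Phi(1)\ge\Phi_1^{\rm in}(1)$. If $\Psi_*$ is not a pure drift, then $X_p^{\rm in}$ is not deterministic, because $g_0^a\ne0$ almost everywhere. Adding an independent vector to it cannot produce a vector independent of it, so $\Phi_1^{\rm in}(1)>0$. Thus $F\not\equiv0$. Since $F$ is concave and $F(0+)=0$, we have $F'>0$ near zero. Formula (5) proves Item 4.

### C.6 The Lower Bound

Include any random seed of $\tilde s_n$ in $\mathcal D_n$. Suppose that, along a subsequence, $\mathbb P(L(\tilde s_n)\le\mathcal E-\delta)\ge\delta$ for some $\delta>0$. Define a function $S$ of $(s,\mathcal D_n)$ by
$$
S=\begin{cases}1,&\text{if }L(\tilde s_n)\le\mathcal E-\delta,\\2,&\text{if this fails and }L(\hat s_n)\le\mathcal E+\delta^2/2,\\3,&\text{otherwise.}\end{cases}
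$$
By (20), $\mathbb P(S=3)\to0$. Moreover,
$$
I(s;Y'\mid\mathcal D_n)\le\log3+I(s;Y'\mid\mathcal D_n,S).
$$
We bound the last term by choosing a reference law for $Y'$ in each case.

If $S=1$ or $S=2$, take the standard Gaussian centered at $\sqrt\varepsilon$ times the core coefficients of $\tilde s_n$ or $\hat s_n$, respectively. By Bessel's inequality, the divergence is at most $\varepsilon N/2$ times the normalized loss of that estimator.

If $S=3$, take a product of standard Cauchy laws. The divergence is at most $C\sum_{\text{core}}(1+\log\langle\theta_\iota\rangle)$. By the Cauchy–Schwarz inequality and (12), its expectation on $\{S=3\}$ is $O(N\,\mathbb P(S=3)^{1/2})=o(N)$.

Therefore
$$
\limsup_nI(s;Y'\mid\mathcal D_n)/N\le\tfrac\varepsilon2(\mathcal E-\delta^2/2).
$$
The chain rule, (21), and (22) now imply, for $\varepsilon\in(0,1)$, that
$$
\Phi_J^{\rm in}(1+\varepsilon)-\Phi(1)\le\tfrac\varepsilon2(\mathcal E-\delta^2/2).
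$$
Let $J\to\infty$, divide by $\varepsilon/2$, and let $\varepsilon\to0$. We obtain $\mathcal E\le\mathcal E-\delta^2/2$, a contradiction. This proves the first part of Item 2. Applied to $\hat s_n$ and combined with (20), it proves Item 1.

To prove (6), let $v$ be the unit vector in the direction of $\tilde s_n-\hat s_n$, or any fixed unit vector if they coincide. Put $A_n=\sqrt{n/N}\,\langle v,\hat s_n-s\rangle_{L^2(\gamma)}$. The estimators $\hat s_n\pm\delta\sqrt{N/n}\,v$ have normalized losses $L(\hat s_n)+\delta^2\pm2\delta A_n$. Both are at least $\mathcal E-o_{\mathbb P}(1)$, so $|A_n|\le\delta/2+o_{\mathbb P}(1)$ for every $\delta>0$. Hence $A_n\to0$ in probability, and (6) follows from
$$
L(\tilde s_n)=L(\hat s_n)+\varrho_n^2+2\varrho_nA_n.
$$

### C.7 The Running Time

There are $O(n^2)$ candidates, each with $n^{O_d(1)}$ core and retained indices. The function $\eta$, the functions (2), and the integrals in Step 1 are integrals of fixed dimension. Their integrands are piecewise smooth, with polynomially many pieces and polynomial derivative bounds, on the event $\max_i|y_i|\le n$. When $R\le\log^2n$, this event fails with probability $O(n^{-4})$.

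Riemann sums therefore give accuracy $n^{-A}$ in polynomial time, for any fixed $A$. Also, $1/\chi\le\sqrt n$ on $\mathbb B$. For $A$ large enough, the errors in $Y_\iota$ can be absorbed into $\Delta_\iota$ without affecting (15), and the errors in Step 4 are uniformly at most $n^{-1}$. The analysis thus applies to the computed estimator. ∎

## Appendix D. Proofs of Corollaries 7 and 8

*Proof of Corollary 7.* The exponent $-|\xi|^\alpha$ is admissible, and the stated $N$ gives $\tilde\Psi_n=-|\xi|^\alpha$. So Theorem 6 applies.

Put $q=\alpha d/(2d+3\alpha)$. Apply Item 3 to the network $\sqrt\sigma s$, once with $N=n^q$ and once with $N=(\sigma n)^q$. The limits are $\Phi(\sigma)$ and $\Phi(1)$, respectively. Hence $\Phi(\sigma)=\sigma^q\Phi(1)$ and $\mathcal E=2q\Phi(1)$. ∎

*Proof of Corollary 8.* Let $\Psi^{(\lambda)}(\xi)=\lambda(\hat{\mathbb P}_V(\xi/\sqrt\lambda)-1)$. This exponent is centered with variance one, so its size is at most $2$. We have $\Psi_n=\Psi^{(\lambda)}$ and $\tilde\Psi_n=\Psi^{(\lambda/N)}$. The latter converges to $\Psi^{(\kappa)}$ if $\kappa<\infty$, and to $-\xi^2/2$ otherwise. This proves Item 1 and the first part of Item 2.

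Let $\kappa<\infty$, and mark the objects for $-\xi^2/2$ with a superscript $\mathrm G$. The vector $\Theta^{J,a}$ has the same mean and covariance in both models. The best linear estimator is optimal in the Gaussian model, so Proposition 2(2) shows that $F^{\rm G}-F$ is nondecreasing.

Fix $r\in(0,1]$, and put $Y=\sqrt r\,\Theta^{J,a}+G$. The difference of the two mutual informations is $\mathrm{KL}(\mathbb P_Y\,\|\,\mathbb P_{Y^{\rm G}})$. Keep only the $2^{Jd}$ coordinates with $j=0$ and $\mu=0$. Their covariance matrix $\Sigma$ has bounded operator norm, by the decay of $g^a_0$. Talagrand's (1996) inequality states that
$$
W_2^2(P,\mathcal N(0,\Sigma))\le2\|\Sigma\|_{\rm op}\,\mathrm{KL}(P\,\|\,\mathcal N(0,\Sigma)).
$$
The squared Wasserstein distance on the left is at least the sum of those of the marginals. By stationarity,
$$
F^{\rm G}(r)-F(r)\ge c\int_{\mathcal A}W_2^2\big(\mathbb P_{Y_{0,0,0}},\mathbb P_{Y^{\rm G}_{0,0,0}}\big)\,da.
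$$
The right side is positive, because $Y_{0,0,0}$ has a nonzero Lévy measure. Since $F^{\rm G}-F$ is locally Lipschitz and vanishes at $0+$, its nonnegative derivative is positive on a subset of $(0,\varphi(0))$ of positive measure. Formula (5) gives $\mathcal E<\mathcal E_{\rm G}$.

For Item 3, the exponential moment implies that $w$ itself satisfies (11). We may therefore take $R''=0$ in Lemma 11, so that $\mathbb P(R>\log^2n)=O(n^{-4})$. As $\tilde w$ is centered with variance one, we may also take $\theta''=0$ in (12), so that the sum in (14) has expectation $o(N)$. The bounds of Section C.4 then give
$$
\limsup_n\mathbb E[L(f_n)\mathbf 1_{\Omega_n}]\le2\Phi_J'(1)+C/J.
$$
The event on which $\Omega_n$ or (19) fails has probability $O(n^{-4})$. Its contribution is negligible, because $\|\hat s_n\|\le\log^6n$ and $\mathbb E\|s\|^4\le C$. Hence $\limsup_n\mathbb EL(\hat s_n)\le\mathcal E$.

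The posterior mean has no larger expected loss than $\hat s_n$, and Theorem 6(2) gives the matching lower bound for both. The same argument applies to $\mathrm{ReLUP}(-\xi^2/2)$, whose posterior mean is linear. The expected loss of a linear estimator depends only on the covariance of $s$, which is the same in both models. This proves the last limit.We close with the two further regular sequences mentioned in Section 6.

- For stable weights with $1<\alpha<2$, let $\Psi^{(\lambda)}=\lambda(e^{-|\xi|^\alpha/\lambda}-1)$ and $N=n^{\alpha d/(2d+3\alpha)}$. The Lévy measures are symmetric, with tails at most $Cv^{-\alpha}$, so the sizes are bounded.
- For integrable $V$, let $\Psi^{(\lambda)}=\lambda(\hat{\mathbb P}_V(\xi/\lambda)-1)$ and $N=n^{d/(2d+3)}$. The sizes are at most $2\mathbb E|V|$.

In both cases $\tilde\Psi_n=\Psi^{(\lambda/N)}$, so the sequence is regular whenever $\lambda/N\to\kappa\in(0,\infty)$. ∎
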